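# A Pointwise Proof of the Risk Expression for Noisy Pairwise Similarity and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In nSU classification, a binary classifier is trained on noisy similar (nS) pairs and unlabeled (U) points. The method rests on a theorem of Wu et al. (2022), which expresses the classification risk through these two sources of data. The original proof imports the noise-free case from earlier work. The alternative is to solve a linear system for the class-conditional densities and then simplify the coefficients. In this paper, we give a proof of a few lines that needs neither step. We observe that the two coefficients of the unlabeled loss are, up to sign and a common factor, the weights with which the noisy pairs sample the two classes. The theorem is then the expectation of an identity that holds at every labeled point. The same identity gives convexity of the training objective without differentiation. We also give a short proof of the accompanying error bound with corrected constants, and show that a correction is necessary.

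**Keywords:** similarity learning, unbiased risk estimator, risk rewrite

## 1. Introduction

Class labels can be expensive or too sensitive to collect. Weakly supervised learning often responds by rewriting the classification risk in terms of distributions that can be sampled (Natarajan et al., 2013; du Plessis et al., 2015; Lu et al., 2019). Bao et al. (2018) did so for similar pairs and unlabeled points. Wu et al. (2022) allowed some of the reported pairs to be dissimilar, and called the problem *nSU classification*. Their main result, Theorem 1 of that paper, is the risk expression on which their estimator, algorithm, and error analysis are built.

However, the coefficients of that expression are complicated functions of the class-prior and the noise rate, and the known derivations reach them by elimination. One first solves for distributions that are not observed, then substitutes the solution into a risk, and finally collects terms.

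In this paper, we show that the elimination can be omitted. An instance of class $y$ agrees with an independent partner with probability $\pi_y$, the prior of its class. Hence one member of a noisy pair is distributed as an ordinary example, reweighted by a number that depends only on its label. The two weights already appear in the statement of the theorem. Once they are recognized, it remains to take one expectation.

Our contributions are the following:

- We prove the nSU risk expression at full strength from the definitions, using one marginalization and one pointwise identity. No earlier result is invoked, and the noise-free theorem is included as a special case.
- We deduce convexity of the objective with no smoothness or margin assumption.
- We prove an error bound with the rate claimed by Wu et al. (2022), and give a counterexample to the constants printed there.

Section 2 fixes the setting and reviews earlier proofs. Section 3 presents the risk expression, Section 4 treats the error bound, and Section 5 concludes. The complete proof of the main theorem is at the start of Appendix A.

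## 2. Problem Setup and Related Work

This section recalls the nSU model and the existing routes to its risk expression.

### 2.1 Preliminaries

Let $(x,y)\in\mathcal X\times\{\pm1\}$, where $\mathcal X\subset\mathbb R^d$, have density $p(x,y)=\pi_y p_y(x)$. The class-priors $\pi_+$ and $\pi_-$ are positive and sum to one. The density of $x$ is $p(x)=\sum_y p(x,y)$. For a classifier $f:\mathcal X\to\mathbb R$ and a loss $\ell:\mathbb R\times\{\pm1\}\to\mathbb R$, write

$$\ell_y(x)=\ell(f(x),y),\qquad \tilde l(x)=\ell_+(x)-\ell_-(x).$$

The classification risk is

$$R(f)=\mathbb E_{(x,y)}[\ell_y(x)].\tag{1}$$

We take $\ell_+$ and $\ell_-$ to be integrable under $p(x)$. Appendix A.1 shows that this is exactly the condition for the two expectations in the risk expression to be finite.

### 2.2 Noisy Pairwise Similarity and Unlabeled Data

We use the two assumptions of Wu et al. (2022).

**Assumption 1** *Data independence. Similar and dissimilar pairs are distributed as two independent examples conditioned on equal and unequal labels, respectively. With $\pi_{\rm s}=\pi_+^2+\pi_-^2$, their densities are*

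$$p_{\rm s}(x,x')=\frac{\sum_y p(x,y)\,p(x',y)}{\pi_{\rm s}},\qquad p_{\rm d}(x,x')=\frac{\sum_y p(x,y)\,p(x',-y)}{1-\pi_{\rm s}}.\tag{2}$$

**Assumption 2** *Contamination model. For a noise rate $\rho_{\rm d}\in[0,1)$, the observed pairs have density*

$$\tilde p_{\rm s}(x,x')=(1-\rho_{\rm d})\,p_{\rm s}(x,x')+\rho_{\rm d}\,p_{\rm d}(x,x').\tag{3}$$

This density is symmetric, so both members of a pair have the same marginal density, which we denote by $q$. The learner receives $n_{\rm nS}$ i.i.d. pairs $(x_{{\rm S},i},x'_{{\rm S},i})$ from $\tilde p_{\rm s}$ and, independently, $n_{\rm U}$ i.i.d. points $x_{{\rm U},i}$ from $p$.

### 2.3 Related Work

Three lines of work bear on our proof.

First, Wu et al. (2022, Appendix B) decompose $p(x)p(x')$ into $p_{\rm s}$ and $p_{\rm d}$, eliminate $p_{\rm d}$ using Eq. (3), and insert the result into Theorem 1 of Bao et al. (2018). That theorem is the case $\rho_{\rm d}=0$ of the statement being proved. The passage from pairs to class labels is therefore contained in the cited result.

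Second, Lu et al. (2019, Theorem 4) rewrite the risk for any two unlabeled distributions with different class-priors by solving a linear system, and note that this covers clean similar pairs. Chiang and Sugiyama (2023) organize such rewrites around contamination matrices and their inverses. Zhang et al. (2025) use the same inversion for tuples and unlabeled data. Applied to $q$ and $p$, this method gives the shortest earlier route to the nSU expression that we know. Appendix A.2 compares it with ours step by step.

Third, our ingredients have precedents. Bao et al. (2018) computed the marginals of $p_{\rm s}$ and $p_{\rm d}$. The fact that a loss is affine in a binary label is standard (Patrini et al., 2016; Applebaum et al., 2025), as is checking a corrected loss one label at a time (Natarajan et al., 2013). The case $(c_+,c_-)=(1,0)$ of Eq. (6) below underlies the positive-unlabeled risk of du Plessis et al. (2015). What we add is the identification of the nSU coefficients with the sampling weights, which makes these ingredients sufficient.

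## 3. Learning from nSU Data

We now state the risk expression and the two identities behind it, and then turn to the training objective.

### 3.1 Risk Expression with nSU Data

**Theorem 1** *(Wu et al., 2022, Theorem 1) Suppose that $\pi_+\ne\frac12$ and $1-\rho_{\rm d}\ne\pi_{\rm s}$. Then*

$$R(f)=\mathbb E_{(x,x')\sim\tilde p_{\rm s}}[\mathcal L_{\rm nS}(x,x')]+\mathbb E_{x\sim p}[\mathcal L_{\rm U}(x)],\tag{4}$$

*where*

$$\begin{aligned}
\mathcal L_{\rm nS}(x,x')&=\frac A2\,[\tilde l(x)+\tilde l(x')],\qquad A=\frac{\pi_{\rm s}(1-\pi_{\rm s})}{(1-\rho_{\rm d}-\pi_{\rm s})(2\pi_+-1)},\\[4pt]
\mathcal L_{\rm U}(x)&=\frac{\pi_{\rm s}\rho_{\rm d}-\pi_-(\rho_{\rm d}+\pi_{\rm s}-1)}{(\rho_{\rm d}+\pi_{\rm s}-1)(2\pi_+-1)}\,\ell_+(x)-\frac{\pi_{\rm s}\rho_{\rm d}-\pi_+(\rho_{\rm d}+\pi_{\rm s}-1)}{(\rho_{\rm d}+\pi_{\rm s}-1)(2\pi_+-1)}\,\ell_-(x).
\end{aligned}$$

The proof, followed by a discussion, is in Appendix A.

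The two hypotheses only say that the denominators are nonzero. The second is implicit in the original statement.

The proof names the coefficients of the unlabeled loss. As printed, $\mathcal L_{\rm U}=c_+\ell_--c_-\ell_+$, where

$$c_y=\frac{\pi_{\rm s}\rho_{\rm d}+\pi_y(1-\rho_{\rm d}-\pi_{\rm s})}{(1-\rho_{\rm d}-\pi_{\rm s})(2\pi_+-1)}.\tag{5}$$

These numbers satisfy

$$\ell_y(x)=c_y\,\tilde l(x)+\mathcal L_{\rm U}(x)\quad\text{for both labels }y,\tag{6}$$

$$A\,q(x)=\sum_y c_y\,p(x,y).\tag{7}$$

In Eq. (6), the unknown label enters the right side only through the factor $c_y$. By Eq. (7), sampling from the noisy pairs supplies that factor, up to the constant $A$.

Replacing the expectations in Eq. (4) by sample means gives the unbiased estimator

$$\hat R(f)=\frac1{n_{\rm nS}}\sum_{i=1}^{n_{\rm nS}}\mathcal L_{\rm nS}(x_{{\rm S},i},x'_{{\rm S},i})+\frac1{n_{\rm U}}\sum_{i=1}^{n_{\rm U}}\mathcal L_{\rm U}(x_{{\rm U},i}).\tag{8}$$

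### 3.2 Practical Implementation

Consider the model $f_w(x)=w^\top\phi(x)$ and the objective $\hat J(w)=\hat R(f_w)+\frac\lambda2\|w\|^2$, with $\lambda\ge0$. Wu et al. (2022, Theorem 2) prove the next statement for twice differentiable margin losses by computing a Hessian. We use a splitting similar to the one in their Appendix D, where it serves the converse direction.

**Corollary 1** *If $\ell(\cdot,+1)$ is convex and $\ell(z,+1)-\ell(z,-1)=-z$, then $\hat J$ is convex.*

**Proof** Here $\tilde l=-f_w$, so $\mathcal L_{\rm nS}$ is linear in $w$. By Eq. (6), $\mathcal L_{\rm U}=\ell(f_w,+1)+c_+f_w$, which is convex in $w$. ■

## 4. Error Bound Analysis

This section bounds the excess risk of the learned classifier.

Let $f^*$ and $\hat f$ minimize $R$ and $\hat R$ over a class $\mathcal F$. As usual, suprema over $\mathcal F$ are assumed measurable. Following Bao et al. (2018) and Wu et al. (2022), we assume that

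$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\le\frac{C_{\mathcal F}}{\sqrt n}\tag{9}$$

whenever the $x_i$ are i.i.d. from a density and the $\sigma_i$ are independent uniform signs.

**Theorem 2** *In the setting of Theorem 1, let $\ell$ be $L$-Lipschitz in its first argument, and let $0\le\ell(f(x),y)\le C_\ell$ for all $f\in\mathcal F$, $x$, and $y$. Put $K=|c_+|+|c_-|$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)-R(f^*)\le\left(\frac{2|A|}{\sqrt{n_{\rm nS}}}+\frac K{\sqrt{n_{\rm U}}}\right)\left(2LC_{\mathcal F}+C_\ell\sqrt{2\log\tfrac1\delta}\right).\tag{10}$$

The proof is in Appendix B.

In our notation, the bound printed in Theorem 4 of Wu et al. (2022) is

$$\left(\frac{2A}{\sqrt{2n_{\rm nS}}}+\frac{c_++c_-}{\sqrt{n_{\rm U}}}\right)\left(2LC_{\mathcal F}+C_\ell\sqrt{\tfrac12\log\tfrac4\delta}\right).\tag{11}$$

There, $C_\ell=\max_t\ell(C_{\rm b},t)$ is used as the bound on the loss, where $C_{\rm b}$ bounds $\|f\|_\infty$ on $\mathcal F$. If $\pi_+>\frac12$ and $1-\rho_{\rm d}>\pi_{\rm s}$, then $A$ and $c_\pm$ are positive, and for the same $C_\ell$ our bound is at most $2\sqrt2$ times Eq. (11). Some increase is unavoidable: Appendix B.1 shows that Eq. (11) can fail even in this regime.

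## 5. Conclusion

We proved the nSU risk expression by taking the expectation of a pointwise identity whose coefficients are the scaled sampling weights of the noisy pairs. Convexity follows from the same identity, and standard concentration tools give the error bound with corrected constants. The estimator itself is that of Wu et al. (2022). One limitation is that we treat $\pi_+$ and $\rho_{\rm d}$ as known and do not revisit their estimation. Another is that the identity is specific to two classes.

## Appendix A. Proof and discussion about Theorem 1

**Proof** With $c_y$ as in Eq. (5), we have $\mathcal L_{\rm U}=c_+\ell_--c_-\ell_+$. Also $c_+-c_-=1$, because $\pi_+-\pi_-=2\pi_+-1$. Hence, for either label $y$,

$$c_y\tilde l+\mathcal L_{\rm U}=(c_y-c_-)\,\ell_++(c_+-c_y)\,\ell_-=\ell_y,$$

which is Eq. (6). Integrating $x'$ out of Eqs. (2) and (3) gives

$$q(x)=\sum_y\left[\frac{(1-\rho_{\rm d})\pi_y}{\pi_{\rm s}}+\frac{\rho_{\rm d}(1-\pi_y)}{1-\pi_{\rm s}}\right]p(x,y)=\sum_y\frac{\pi_{\rm s}\rho_{\rm d}+\pi_y(1-\rho_{\rm d}-\pi_{\rm s})}{\pi_{\rm s}(1-\pi_{\rm s})}\,p(x,y).$$

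The last fraction is $c_y/A$, which gives Eq. (7). Therefore

$$R(f)-\mathbb E_p[\mathcal L_{\rm U}]\overset{(6)}{=}\mathbb E_{(x,y)}[c_y\tilde l(x)]\overset{(7)}{=}A\,\mathbb E_q[\tilde l\,]=\mathbb E_{\tilde p_{\rm s}}[\mathcal L_{\rm nS}],$$

where the last step holds because both members of a pair have density $q$. ■

### A.1 Discussion about integrability

By Eq. (7), $q$ is at most a constant multiple of $p$. All expectations above are thus finite when $\ell_\pm$ are $p$-integrable.

Conversely, suppose that both expectations on the right of Eq. (4) are finite. Since $\rho_{\rm d}<1$, the density $\tilde p_{\rm s}$ dominates a positive multiple of $p_y(x)p_y(x')$ for each $y$. By Fubini's theorem, $\tilde l$ is integrable under each $p_y$, and hence under $p$. Eq. (6) then shows that $\ell_\pm$ are $p$-integrable. The convention of Section 2.1 therefore does not weaken the theorem.

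### A.2 Comparison with the inversion argument

The second route of Section 2.3 reaches Theorem 1 in four steps.

1. Marginalize the pairs to obtain $q=\theta p_++(1-\theta)p_-$, where $\theta=(1-\rho_{\rm d})\pi_+^2/\pi_{\rm s}+\rho_{\rm d}/2$.
2. Factor the determinant of this equation together with $p=\pi_+p_++\pi_-p_-$, as
$$\theta-\pi_+=\frac{(1-\rho_{\rm d}-\pi_{\rm s})(2\pi_+-1)}{2\pi_{\rm s}}.$$
3. Solve for $p_\pm$ and substitute into Eq. (1), which yields
$$R(f)=\frac{\pi_+\pi_-\,\mathbb E_q[\tilde l\,]+\mathbb E_p[\theta\pi_-\ell_--(1-\theta)\pi_+\ell_+]}{\theta-\pi_+}.$$
4. Substitute for $\theta$ and bring the three coefficients into the form stated in the theorem.

Our proof keeps the marginalization and replaces steps 2–4 by the one-line check of Eq. (6), which uses only $c_+-c_-=1$. Both arguments express the same linear relation. The saving comes from expanding $q$ in the joint densities $p(x,y)$, where its coefficients are already those of the theorem.

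The argument also derives the formula if it is not known in advance. Whenever $q(x)=\sum_yw_y\,p(x,y)$ with $w_+\ne w_-$, the choices $A=1/(w_+-w_-)$, $c_y=Aw_y$, and $\mathcal L_{\rm U}=c_+\ell_--c_-\ell_+$ satisfy Eqs. (6) and (7).

## Appendix B. Proof and discussion about Theorem 2

We use three standard facts (Mohri et al., 2018).

- *Symmetrization.* For i.i.d. $Z_1,\dots,Z_n$ and a uniformly bounded class of functions $g$,
$$\mathbb E\sup_g\Big[\mathbb Eg-\frac1n\sum_ig(Z_i)\Big]\le2\,\mathbb E\sup_g\frac1n\sum_i\sigma_ig(Z_i).$$
- *Contraction.* If $\psi:\mathbb R\to\mathbb R$ is $M$-Lipschitz, then
$$\mathbb E_\sigma\sup_f\sum_i\sigma_i\psi(f(x_i))\le M\,\mathbb E_\sigma\sup_f\sum_i\sigma_if(x_i).$$
- *McDiarmid's inequality.* Suppose a function $\Phi$ of independent variables changes by at most $b_i$ when its $i$th variable is replaced. Then $\Phi\le\mathbb E\Phi+\big(\frac12\log\frac1\delta\sum_ib_i^2\big)^{1/2}$ with probability at least $1-\delta$.

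**Proof** Set $\varepsilon=2|A|/\sqrt{n_{\rm nS}}+K/\sqrt{n_{\rm U}}$ and

$$\Phi=\sup_{f\in\mathcal F}\,[R(f)-\hat R(f)]-[R(f^*)-\hat R(f^*)].$$

Since $\hat R(\hat f)\le\hat R(f^*)$, we have $R(\hat f)-R(f^*)\le\Phi$. By Theorem 1, $\mathbb E\hat R(f)=R(f)$ for every fixed $f$, so the second bracket has mean zero.

The estimator $\hat R$ is a sum of three i.i.d. averages: over the first members of the pairs, over the second members, and over the unlabeled points. As functions of $f(x)$, their summands have Lipschitz constants at most $|A|L$, $|A|L$, and $KL$. Split the supremum into these three parts, which requires no independence between them. Symmetrization, contraction, and Eq. (9) then give $\mathbb E\Phi\le2LC_{\mathcal F}\,\varepsilon$.

Replacing one whole pair changes each $\hat R(f)$ by at most $2|A|C_\ell/n_{\rm nS}$. Replacing one unlabeled point changes it by at most $KC_\ell/n_{\rm U}$. The changes in $\Phi$ are at most twice these amounts, so

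$$\sum_ib_i^2\le4C_\ell^2\left(\frac{4A^2}{n_{\rm nS}}+\frac{K^2}{n_{\rm U}}\right)\le4C_\ell^2\varepsilon^2.$$

McDiarmid's inequality now yields Eq. (10). ■

### B.1 Why the constants in Eq. (11) must change

Take $\pi_+=\frac34$ and $\rho_{\rm d}=0$, so that $A=\frac54$, $c_+=\frac32$, and $c_-=\frac12$. On $\mathcal X=[-2,-1]\cup[1,2]$, let $\phi(x)=\operatorname{sign}x$ and $\mathcal F=\{w\phi:|w|\le1\}$. Use the hinge loss, which equals $1-tz$ for $|z|\le1$. The hypotheses hold with $L=C_{\mathcal F}=C_{\rm b}=1$ and $C_\ell=2$.

For an integer $m>400$, let $n_{\rm U}=m$ and $n_{\rm nS}=m^2$. Choose $p_+=p_-$ so that $\mathbb E\phi=\eta=20/\sqrt m$. Let $\bar\phi_{\rm S}$ and $\bar\phi_{\rm U}$ be the means of $\phi$ over the paired points and the unlabeled points. Then

$$R(w\phi)=1-\frac{w\eta}2,\qquad\hat R(w\phi)=1-wT,\qquad T=\tfrac52\bar\phi_{\rm S}-2\bar\phi_{\rm U}.$$

On the event $T<0$, the empirical minimizer is $w=-1$, and its excess risk is $20/\sqrt m$.

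As $m\to\infty$, Chebyshev's inequality gives $\sqrt m\,\bar\phi_{\rm S}\to20$ in probability. The central limit theorem for bounded triangular arrays gives $\sqrt m\,\bar\phi_{\rm U}\to20+Z$ in distribution, with $Z$ standard normal. Thus $\sqrt m\,T\to10-2Z$ in distribution, and

$$\Pr(T<0)\to\Pr(Z>5)>10^{-7}.$$

For $\delta=4e^{-49/2}<10^{-9}$, however, Eq. (11) equals $(18+o(1))/\sqrt m$. For all large $m$, the excess risk therefore exceeds Eq. (11) with probability greater than $\delta$.
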